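# When to Buy a Label: Polylogarithmic Approximation of the Optimal Labeling Policy on Request Streams with Finitely Many Known User Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A personalized activity classifier must decide, request by request, whether a label is worth its price. Labels are noisy, prices vary, and a label that is declined cannot be bought later. This paper studies how closely the optimal labeling policy can be approximated. We assume that the user follows one of $M$ known models, that the law of the $T$ requests under each model is known, and that observations are independent given the model and the contexts and do not depend on the selected classifier. Priors, prices and noise are otherwise arbitrary, and losses are bounded. For a fixed number of classifiers, we give a quasi-polynomial-time algorithm that comes within a factor $1+\epsilon$ of any achievable target for the expected classification loss. Its expected labeling cost exceeds that of the best policy meeting the target by a factor polylogarithmic in $M$, $T$ and the inverse target. As a consequence, regret including label prices can be brought within a factor $O(\ln^8(2MT))$ of the Bayes optimum, or of the minimax optimum, on every such instance whose optimum is at least one. The running time is polynomial when the user model determines all contexts and observations. We also prove that knowledge of the arrival law cannot be dropped and that, under a standard complexity assumption, a logarithmic factor is unavoidable.

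**Index Terms**—Activity classification, active learning, selective sampling, costly labels, approximation algorithms, boosting

## I. INTRODUCTION

Wearable sensors allow rehabilitation to be monitored at home, but the best activity classifier differs between patients and between situations. Finding it requires labels, and each label takes effort from a patient or a clinician. Xu, Song, van der Schaar, Xu and Pottie [1] formulated this as online learning with priced labels. They asked for a system that weighs the benefit of each label against its cost, when prices change over time and requests are not stored. Their algorithm buys labels on a schedule that does not involve the price, and they bound its regret by a power of $T$.

Such a bound does not tell us whether, for a given patient population and care schedule, another policy could do equally well at a tiny fraction of the cost. Competing with the best policy for the instance raises three difficulties. 1) Labels expire. A label may have to be bought long before the requests on which it matters, and greedy rules for a stored pool cannot wait to find out. 2) Labels are noisy and cannot be repeated, so the noise cannot be averaged away. 3) The best policy may spend heavily on rare paths. It then also buys cheap labels whose only purpose is to reveal whether the heavy spending will be needed.

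In this paper we overcome these difficulties when the system has a finite library of $M$ user models, including their arrival laws, and observations are conditionally independent and unaffected by the choice of classifier. Our algorithm buys an observation when its price is below an estimated benefit. The benefit is the information the observation carries about the user, weighted by what will later be at stake for each user model. The stakes are obtained by simulating an earlier version of the policy, and the construction is repeated.

With $K$ classifiers, the algorithm matches any achievable loss target $R$ up to a factor $1+\epsilon$, while multiplying the expected labeling cost by $O(K^6\epsilon^{-7}L^8)$, where $L=\ln(2MT/(\epsilon R))$. This factor does not depend on the prior, the prices or the noise. For fixed $K$ and $\epsilon$ the running time is quasi-polynomial, and for deterministic models it is polynomial. We know of no earlier polylogarithmic approximation to the optimal labeling policy for an arbitrary known arrival order, even without noise.

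Section II reviews earlier work, and Section III gives the model. Section IV presents the algorithm and its guarantee. Section V derives the regret bounds, Section VI gives lower bounds, and Section VII concludes. Proofs are in the appendices.

## II. RELATED WORKS

### A. Online learning with costly labels

Label-efficient prediction [2], bandits with paid observations [3] and active data procurement [4] provide worst-case regret rates, as does [1]. These methods need no model library. In contrast, we use a library and compare with the optimal policy of the instance. Query by committee [5] bounds the number of labels on an i.i.d. stream through the information gain of a query. Fujii and Kashima [6] obtain approximation guarantees on streams for a class of adaptive submodular utilities, assuming a random arrival order. Our objective is the classification loss itself, and the order is arbitrary.

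### B. Approximating the optimal testing policy

The closest results concern a stored pool of tests followed by one decision. Without noise, an $O(\log M)$ approximation is known for arbitrary priors and costs [7]. For noisy tests that cannot be repeated, Chen, Hassani and Krause [8] give a polylogarithmic factor that also grows with the noise level. They compare with the worst-case cost of a policy that has a smaller error probability. Jia, Navidi, Nagarajan and Ravi [9] treat identification with zero error, and their general ratio grows with the number of noisy outcomes. Gan, Jia and Li [10] treat repeatable tests under a separation condition. All of these algorithms may return to a test that they passed over. A pool is the case $T=1$ of our model.

Multistage stochastic covering [11] also involves decisions that cannot be postponed. There the number of stages is constant, and information arrives regardless of what is bought.

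### C. Planning by simulation and boosting

Sparse sampling [12] takes time exponential in the horizon. Goldberg and Chen [13] showed, for optimal stopping, that the depth of nested simulation can be made independent of the horizon. Our algorithm nests simulations to polylogarithmic depth. Reweighting toward the mistakes of an earlier solution is the idea of boosting [14], and measuring progress by a concave potential follows Kearns and Mansour [15]. Lemma 1 is a known inequality [16], [17], for which we include a proof. The new elements are the stake-weighted purchase rule and the allowance argument of Lemma 4, which handles policies that spend heavily on rare paths.

## III. SYSTEM MODEL

### A. System Overview

The user has an unknown type $Z\in\{1,\dots,M\}$, where $M\ge2$, drawn from a prior $p$. The system has $K$ classifiers and runs for $T$ slots. In slot $t$ a context $\theta^t$ is revealed. It is drawn from a finitely supported law that may depend on $t$, on $Z$ and on all earlier contexts. The context specifies:

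- a **menu** of at most $J\geq1$ observations, where observation $e$ has a price $c_e\ge0$ and an outcome law $P_{e,z}$ on a finite alphabet for each type $z$;
- a **loss** $\ell_t(a,z)\in[0,1]$ for each classifier $a$ and type $z$.

Given $Z$ and the whole context sequence, the outcomes of all observations are independent with laws $P_{e,Z}$. Neither the contexts nor the outcome laws depend on the system's choices.

The model is known, but $Z$ is not. We assume that contexts and outcomes can be sampled and that their probabilities can be evaluated. Running times count these operations and real arithmetic. The model is **deterministic** if $Z$ determines all contexts and outcomes.

### B. Labeling Policies

After seeing $\theta^t$, a policy buys observations from the menu adaptively, each at most once. It then selects a classifier $a_t$, and the menu expires. Losses are not observed. Policies may be randomized.

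A request in the sense of [1] occupies two slots. In the first, the menu is empty and $\ell_t(a,z)$ is the normalized gap between the expected rewards of the best classifier and of classifier $a$. In the second, the losses are zero and the menu offers the label at its current price. There is one difference in feedback. In [1] the label evaluates the selected classifier, whereas here it evaluates a set of classifiers determined by the context, for example all of them. The energy needed for this is part of the price.

### C. Loss, Labeling Cost and Learning Regret

For a policy $\pi$, define

$$\mathrm{Loss}(\pi)=\mathbb E\sum_{t=1}^T\ell_t(a_t,Z),\qquad \mathrm{Cost}(\pi)=\mathbb E\sum_{e\text{ bought}}c_e .$$

When the losses are reward gaps, their sum

$$\mathrm{Reg}_p(\pi)=\mathrm{Loss}(\pi)+\mathrm{Cost}(\pi)$$

is the regret, including label prices, against an oracle that knows the user. We write $\mathrm{Reg}_z(\pi)$ for the same quantity when $Z=z$. Our benchmarks are

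$$\mathrm{OPT}_p=\inf_\pi \mathrm{Reg}_p(\pi),\qquad \mathrm{OPT}_{\max}=\inf_\pi\max_z \mathrm{Reg}_z(\pi),$$

where $\pi$ ranges over all policies, with no limit on computation.

## IV. ACTIVE LEARNING BY BENEFIT-COST ASSESSMENT

### A. Algorithm Description

The algorithm receives a loss target $R\in(0,T]$, a budget $B>0$ and an accuracy $\epsilon\in(0,1/2]$. Its parameters are

$$H=\frac{2T}{\epsilon R},\qquad L=\ln(MH),\qquad \eta=\frac{\epsilon}{400K},\qquad \beta=\frac{\epsilon^2}{400KL},$$

$$n=\lceil 2L/\eta\rceil,\qquad \alpha=3+nL,\qquad \kappa=60\alpha/\eta^2,\qquad m=\lceil(2\kappa HMTJ)^2\rceil .$$

Note that $H\ge4$ and $L>2$. The algorithm works with the shifted losses $\bar\ell_t=\ell_t+\epsilon R/T\in[2/H,2]$. For distributions $P$ and $Q$, let $h(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance. We use the following notions.

- **Layers and records.** The policy is a stack of layers, which act from bottom to top in each slot. The *record* of a layer consists of the contexts and of everything that this layer and those beneath it have observed or randomly drawn. A layer never uses information from higher layers. Each record determines a posterior on $Z$ by Bayes' rule.

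- **Stake.** Each purchasing layer has a stake $V\ge0$, which is a function of $Z$ and of the final record of the layers beneath it. In slot $t$, let $v_t(z)$ be the expectation of $V$ given $Z=z$ and the record of those lower layers through slot $t$.

- **Benefit.** Let $q$ be the layer's current posterior, and let $Q_e=\sum_zq(z)P_{e,z}$. The benefit of observation $e$ is
$$s_e=\sum_z q(z)\,v_t(z)\,h(P_{e,z},Q_e).\tag{1}$$

**Algorithm 1** One layer with stake $V$, in slot $t$

1. For each $z$ of positive posterior probability, simulate the lower layers $m$ times, from their present record to slot $T$, with $Z=z$. Let $\hat v_t(z)$ be the average value of $V$.
2. Let $\hat s_e$ be (1) with $\hat v_t$ in place of $v_t$. While some unbought $e$ on the menu has $c_e\le\hat s_e$, buy it and update $q$.

Layers are added in rounds. Each round has a scale $U$ and uses two further notions.

- **Loss weight.** Let $\mathcal G_t$ be the record, through slot $t$, of the layers built in earlier rounds. Put $r_t(a)=\mathbb E[\bar\ell_t(a,Z)\mid\mathcal G_t]$ and $r_t=\min_a r_t(a)$. Define
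$$\lambda_t(a)=\bar\ell_t(a,Z)\,\frac{r_t}{r_t(a)},\qquad \Lambda=\frac1{2KU}\sum_{t,a}\lambda_t(a).\tag{2}$$
The rescaling makes all classifiers look equally good under $\mathcal G_t$. Hence only new information can reduce the expected rescaled loss.

- **Allowance.** The round begins with a layer $0$ that buys nothing. It records estimates $\hat w_t(z)$ of $w_t(z)=\mathbb E[\Lambda\mid Z=z,\mathcal G_t]$, computed as in Step 1 of Algorithm 1. Let $\mathcal F_t^k$ be the record of layer $k$ of the round through slot $t$, and let $q_t^k$ be its posterior. Define
$$\hat W_t^k=\sum_zq_t^k(z)\hat w_t(z),\qquad A_t^k=\max\big(\{1\}\cup\{\hat W_s^i:1\le i\le k,\ s\le t\}\big).\tag{3}$$
The allowance $A_t^k$ is large on paths where much has appeared to be at stake.

**Algorithm 2** Online active learning with targets $(R,B)$

1. Start with an empty stack and $U=2T$.
2. While $U\ge R$:
   - Define $\Lambda$ by (2) and add layer $0$.
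   - For $k=1,\dots,n$, add a layer with stake $V=\kappa B(\Lambda+A_T^{k-1})$.
   - Set $U\leftarrow(1-\beta)U$.
3. Run the stack on the request stream. In each slot, select a classifier of least posterior expected loss under the full record.

To see why the stake includes the allowance, suppose a rare type needs an expensive label, and a second type looks the same until that label is due. The second type may cause no classification loss. Nevertheless, an early observation that excludes it is valuable, because it makes the expensive label affordable. The term $A_T^{k-1}$ gives weight to such types.

### B. Performance Analysis

Let $N$ be an upper bound on $M,T,J,K,1/\epsilon,1/R$, the sizes of the outcome alphabets and the time of one model operation.

**Theorem 1.** *In the model of Section III, suppose some policy $\pi$ has $\mathrm{Loss}(\pi)\le R$ and $\mathrm{Cost}(\pi)\le B$. Then the policy $\sigma$ of Algorithm 2 satisfies*

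$$\mathrm{Loss}(\sigma)\le(1+\epsilon)R,\qquad \mathrm{Cost}(\sigma)=O(K^6\epsilon^{-7}L^8)\,B .$$

*Its running time is $N^{O(K^2L^3/\epsilon^3)}$. If the model is deterministic, it can be implemented deterministically in time polynomial in $N$.*

*Proof:* See Appendix A.

Only the expected spending of $\pi$ is constrained, so $\pi$ may spend far more than $B$ on rare paths. Since $L=O(\log N)$, the running time is quasi-polynomial for fixed $K$ and $\epsilon$. The requests need not be stationary or smooth in the context. In particular, a type may describe an entire recovery trajectory.

## V. PERSONALIZATION WITH NEAR-OPTIMAL REGRET

The targets $R$ and $B$ can be chosen by simulation before the stream begins. Running multiplicative weights over the types also removes the need for a prior.

**Theorem 2.** *In the model of Section III, there are randomized policies $\sigma$ and $\sigma'$ such that*

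$$\mathrm{Reg}_p(\sigma)\le\Gamma\max\{1,\mathrm{OPT}_p\},\qquad \max_z\mathrm{Reg}_z(\sigma')\le\Gamma\max\{1,\mathrm{OPT}_{\max}\},$$

*where $\Gamma=O(K^6\ln^8(2MT))$. Including preprocessing, they run in time $N^{O(K^2\ln^3(2MT))}$, and in polynomial time if the model is deterministic. Here $N$ is defined with $\epsilon=1/2$ and $R=1$.*

*Proof:* See Appendix B.

The guarantee follows the difficulty of the instance. For fixed $K$, if the library and schedule permit regret of order $T^{2/3}$, $\sqrt T$ or $\log T$, then the same algorithm attains that order up to the factor $\Gamma$, without being told which case holds.

## VI. LIMITS ON LABELING POLICIES

The next result shows that the arrival law must be known, that some logarithmic factor is necessary, and that the dependence on $K$ cannot be polylogarithmic.

**Theorem 3.**

1) *For every $M\ge2$ there are $M-1$ deterministic models with $K=2$, a common prior and a common first slot, each with $\mathrm{OPT}_p\le1$. Any policy that is not told which of them holds has $\mathrm{Reg}_p\ge(M-1)/2$ on at least one.*

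2) *Assume that NP does not have randomized quasi-polynomial-time algorithms. Consider deterministic models in which zero loss is achievable at cost $B$. No randomized quasi-polynomial-time policy always achieves loss at most $1/(8M)$ at cost at most $\Gamma B$, in either of these cases:*
   - *$K=2$ and $\Gamma=o(\log M)$;*
   - *$K$ is unrestricted and $\Gamma$ is polylogarithmic in the input size.*

*Proof:* See Appendix C.

## VII. CONCLUSIONS

For a known finite library of user models, conditionally independent observations and a fixed number of classifiers, the cost of the optimal labeling policy on a stream can be approximated within a polylogarithmic factor in quasi-polynomial time. The policy compares each price with a simulated benefit and never returns to an expired label. The exponents and constants are large, and we make no empirical claim. It remains open to close the gap between $\log M$ and $L^8$, and to decide whether polynomial time is possible with noise.

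## REFERENCES

[1] J. Xu, L. Song, M. van der Schaar, J. Y. Xu, and G. J. Pottie, "Personalized active learning for activity classification in wireless health," manuscript.

[2] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[3] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," *ICML*, 2014.

[4] J. Abernethy, Y. Chen, C.-J. Ho, and B. Waggoner, "Low-cost learning via active data procurement," *ACM EC*, 2015.

[5] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby, "Selective sampling using the query by committee algorithm," *Machine Learning*, 1997.

[6] K. Fujii and H. Kashima, "Budgeted stream-based active learning via adaptive submodular maximization," *NIPS*, 2016.

[7] A. Gupta, V. Nagarajan, and R. Ravi, "Approximation algorithms for optimal decision trees and adaptive TSP problems," *Math. Oper. Res.*, 2017.

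[8] Y. Chen, S. H. Hassani, and A. Krause, "Near-optimal Bayesian active learning with correlated and noisy tests," *AISTATS*, 2017.

[9] S. Jia, F. Navidi, V. Nagarajan, and R. Ravi, "Optimal decision tree and adaptive submodular ranking with noisy outcomes," arXiv:2312.15357.

[10] K. Gan, S. Jia, and A. A. Li, "Greedy approximation algorithms for active sequential hypothesis testing," *NeurIPS*, 2021.

[11] C. Swamy and D. B. Shmoys, "Sampling-based approximation algorithms for multistage stochastic optimization," *SIAM J. Comput.*, 2012.

[12] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[13] D. A. Goldberg and Y. Chen, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227.

[14] R. E. Schapire, "The strength of weak learnability," *Machine Learning*, 1990.

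[15] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *J. Comput. Syst. Sci.*, 1999.

[16] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *APPROX-RANDOM*, 2009.

[17] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," *NeurIPS*, 2024.

[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[19] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[20] G. Kortsarz, "On the hardness of approximating spanners," *Algorithmica*, 2001.

## APPENDIX A: PROOF OF THEOREM 1

We first collect some facts about one round. Since $U\ge R$ and $\bar\ell_t\le2$, we have

$$0\le\Lambda\le T/U\le H,\qquad 1\le A_t^k\le H,\qquad 0\le V\le2\kappa BH .$$

Given $Z$ and the record of a layer through slot $t$, the future of that layer is independent of what higher layers have seen through slot $t$. This holds because the layer ignores higher layers, contexts are unaffected by purchases, and later outcomes are conditionally independent of earlier ones. Consequently, whenever a layer evaluates (1),

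$$s_e=\mathbb E\big[V\,h(P_{e,Z},Q_e)\ \big|\ \text{its current record}\big].\tag{4}$$

For the same reason,

$$W_t^k:=\mathbb E[\Lambda\mid\mathcal F_t^k]=\sum_zq_t^k(z)w_t(z).$$

Let $\Delta_t=\max_z|\hat v_t(z)-v_t(z)|$ and $\Delta'_t=\max_z|\hat w_t(z)-w_t(z)|$, with the maxima taken over the types that were simulated. Then $|\hat s_e-s_e|\le\Delta_t$ and $|\hat W_t^k-W_t^k|\le\Delta_t'$. An average of $m$ independent samples from $[0,b]$ has expected absolute error at most $b/\sqrt m$. Summing over types and slots gives

$$J\sum_t\mathbb E\Delta_t\le B,\qquad \sum_t\mathbb E\Delta'_t\le\eta.\tag{5}$$

We also use the standard inequality $\mathrm{TV}(P,Q)^2\le2h(P,Q)$, where TV is total variation distance.

**Lemma 1.** *A deterministic rule adaptively reads a set $O$ of independent coordinates, each at most once. Let $P$ and $Q$ be the laws of its transcript when the coordinates have laws $(P_e)$ and $(Q_e)$, respectively. Then*

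$$h(P,Q)\le10\,\mathbb E_P\sum_{e\in O}h(P_e,Q_e).$$

*Proof:* Let $\xi$ be the running likelihood ratio of $Q$ to $P$. Stop the rule as soon as $\xi>4$. Let $P'$ and $Q'$ be the laws of the stopped transcript, and put $h'=h(P',Q')$.

Under $P$, reading $e$ decreases the conditional expectation of $\sqrt\xi$ by $\sqrt\xi\,h(P_e,Q_e)\le2h(P_e,Q_e)$. The final expectation of $\sqrt\xi$ is $1-h'$, so

$$h'\le2\,\mathbb E_P\sum_{e\in O}h(P_e,Q_e).$$

On a transcript stopped by $\xi>4$, we have $\sqrt{P'Q'}\le2(\sqrt{Q'}-\sqrt{P'})^2$. These transcripts therefore contribute at most $4h'$ to $\sum\sqrt{P'Q'}$. All other transcripts of positive $P'$-probability are complete transcripts of the original rule. Hence $1-h(P,Q)\ge1-5h'$. ∎

The next lemma bounds the spending of a layer.

**Lemma 2.** *If $\mathbb E\Lambda\le1$, then $\mathbb E(\Lambda+A_T^k)\le\alpha$ for $0\le k\le n$, and each layer of the round spends at most $4\kappa\alpha LB$ in expectation.*

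*Proof:* For each $i$, the process $(W_t^i)_t$ is a martingale in $[0,H]$ with mean at most one. Thus $\Pr(\max_tW_t^i\ge u)\le1/u$. A union bound over $i$, integration over $u\in[1,H]$ and (5) give $\mathbb EA_T^n\le1+n\ln H+\eta$. This proves the first claim.

Fix a layer $k\geq1$, and write its stake as $V=\kappa BY$, where $Y=\Lambda+A_T^{k-1}$. Let $\Sigma$ be the sum of $h(P_{e,Z},Q_e)$ over its purchases, with $Q_e$ evaluated at the time of purchase. Each purchase has $c_e\le s_e+\Delta_t$. By (4) and (5), the expected spending is at most $\kappa B\,\mathbb E[Y\Sigma]+B$.

Condition on $Z=z$, and let $q$ be the layer's running posterior. A purchase with outcome $x$ multiplies $q(z)^{-1/2}$ by $\sqrt{Q_e(x)/P_{e,z}(x)}$. The conditional mean of this factor is

$$1-h(P_{e,z},Q_e)\le \exp(-h(P_{e,z},Q_e)).$$

A context or a lower layer's purchase likewise multiplies $q(z)^{-1/2}$ by a factor of mean at most one. Therefore $q(z)^{-1/2}$ times the exponential of the running value of $\Sigma$ is a supermartingale. Since $q(z)\le1$,

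$$\mathbb E\exp(\Sigma)\le\sum_z\sqrt{p(z)}\le\sqrt M .$$

Put $b=\ln(2H\sqrt M)\le2L$. Since $Y\le2H$,

$$Y\Sigma\le bY+2H\exp(\Sigma-b)=bY+\exp(\Sigma)/\sqrt M .$$

Hence $\mathbb E[Y\Sigma]\le2L\alpha+1\le3L\alpha$, and the second claim follows. ∎

We next show that a layer can imitate another policy without buying what that policy buys. Fix a layer $k\geq1$, and call an observation *skipped* if neither this layer nor a lower one buys it. Let $\pi'$ be a policy that may also consult $\mathcal F_t^k$ in slot $t$. We compare two runs of $\pi'$ that use the same private random seed.

- In the **real run**, $\pi'$ receives the true outcomes.
- In the **simulated run**, each skipped outcome in slot $t$ is replaced by an independent draw from $Q_e=\sum_zq_t^k(z)P_{e,z}$.

Simulated quantities carry a tilde. The simulated run through slot $t$ is a function of $\mathcal F_t^k$ and of seeds that are independent of $Z$ and of all records.

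Let $\mathcal D$ be generated by $Z$, $\mathcal F_T^k$ and the private seed of $\pi'$. Let $d$ be the total variation distance between the conditional laws of the two transcripts given $\mathcal D$. If $\phi$ is a function of the transcript and of $\mathcal D$, and $0\le\phi\le Y$ for a $\mathcal D$-measurable $Y$, then

$$|\mathbb E\phi-\mathbb E\tilde\phi|\le\mathbb E[Yd].\tag{6}$$

**Lemma 3.** *Let $V$ be the stake of layer $k$, and let $\tilde c$ be the total price of the observations requested in the simulated run. Then $\mathbb E[Vd^2]\le20(\mathbb E\tilde c+B)$.*

*Proof:* Given $\mathcal D$, the skipped outcomes are independent with laws $P_{e,Z}$, because the layers' decisions do not depend on outcomes they have not read. Their replacements are independent with laws $Q_e$. Let $\tilde O$ be the set of skipped observations requested in the simulated run. Apply Lemma 1 given $\mathcal D$, taking the expectation under the simulated law, and multiply by $V$. This gives

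$$\mathbb E[Vd^2]\le20\,\mathbb E\sum_{e\in\tilde O}V\,h(P_{e,Z},Q_e).$$

For $e$ in slot $t$, the event $e\in\tilde O$ depends only on $\mathcal F_t^k$ and the seeds. By (4), the right side equals $20\,\mathbb E\sum_{e\in\tilde O}s_e$, with $s_e$ evaluated when layer $k$ finishes that slot. A skipped observation then has $\hat s_e<c_e$, so $s_e\le c_e+\Delta_t$. Now use (5). ∎

Lemma 3 involves the cost of the simulated run, which could be much larger than the cost of the real run. The allowance resolves this.

**Lemma 4.** *Suppose $\mathbb E\Lambda\le1$, and let $\pi$ be as in Theorem 1. There are decisions $\tilde a_t$, each a function of $\mathcal F_t^n$ and of independent seeds, such that*

$$\mathbb E\sum_t\lambda_t(\tilde a_t)\le(1+\epsilon)R+16K\eta U .$$

*Proof:* For $1\le k\le n$, let $\pi_k$ follow $\pi$ until a purchase in some slot $t$ would bring its total spending above $BA_t^{k-1}/\eta$. At that point it halts, buys nothing more, and selects classifier 1 from then on. Let $\rho_k$ be the halting slot, with $\rho_k=\infty$ if it never halts.

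*Step 1: the two runs of $\pi_k$ are close.* Use layer $k$ to simulate $\pi_k$. Put $Y=\Lambda+A_T^{k-1}$ and $x=\mathbb E[Yd]$. The spending of $\pi_k$ never exceeds $BY/\eta$, and in the real run its mean is at most $B$. So (6) gives $\mathbb E\tilde c\le B+Bx/\eta$. By Cauchy–Schwarz and Lemmas 2 and 3,

$$x^2\le\alpha\,\mathbb E[Yd^2]\le\frac{20\alpha}{\kappa}\Big(2+\frac x\eta\Big)=\frac{\eta^2}{3}\Big(2+\frac x\eta\Big).$$

This forces $x\le\eta$, that is,

$$\mathbb E\big[(\Lambda+A_T^{k-1})\,d\big]\le\eta.\tag{7}$$

*Step 2: halting is rare unless the allowance doubles.* Split the event $\{\rho_k<\infty\}$ into

$$G_k=\{\rho_k<\infty,\ \hat W^k_{\rho_k}>2A^{k-1}_{\rho_k}\},\qquad E_k=\{\rho_k<\infty\}\setminus G_k .$$

If the real run halts, then $\pi$ spends more than $BA_{\rho_k}^{k-1}/\eta$. Hence $\mathbb E[A^{k-1}_{\rho_k}\mathbf 1\{\rho_k<\infty\}]\le\eta$. By (6) and (7), the same expectation in the simulated run is at most $2\eta$.

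The event $\tilde E_k\cap\{\tilde\rho_k=t\}$ depends only on $\mathcal F_t^k$ and the seeds. Therefore

$$\begin{aligned}\mathbb E[\Lambda\mathbf 1_{\tilde E_k}]&=\sum_t\mathbb E\big[W_t^k\,\mathbf 1\{\tilde E_k,\ \tilde\rho_k=t\}\big]\\&\le2\,\mathbb E\big[A^{k-1}_{\tilde\rho_k}\mathbf 1\{\tilde\rho_k<\infty\}\big]+\sum_t\mathbb E\Delta_t'\ \le\ 5\eta .\end{aligned}$$

Applying (6) and (7) once more gives $\mathbb E[\Lambda\mathbf 1_{E_k}]\le6\eta$.

*Step 3: the allowance cannot double often.* The real run of $\pi$ does not depend on $k$. If $C_t$ is its spending through slot $t$, then

$$\rho_k=\min\{t:C_t>BA_t^{k-1}/\eta\}.$$

The allowance is nondecreasing in both indices, so $\rho_k$ is nondecreasing in $k$. If $G_k$ and $G_{k'}$ both occur with $k<k'$, then

$$A^{k'-1}_{\rho_{k'}}\ge A^k_{\rho_k}>2A^{k-1}_{\rho_k}.$$

Allowances lie in $[1,H]$, so at most $\log_2H\le2L$ of the events $G_k$ occur on any path. Thus $\sum_k\mathbb E[\Lambda\mathbf 1_{G_k}]\le2L\le n\eta$, and some $k$ has $\mathbb E[\Lambda\mathbf 1_{G_k}]\le\eta$. For this $k$,

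$$\mathbb E[\Lambda\mathbf 1\{\rho_k<\infty\}]\le7\eta.\tag{8}$$

*Step 4: the simulated decisions are good.* Let $\tilde a_t$ be the decisions of the simulated run of this $\pi_k$. Every decision sequence satisfies $\sum_t\lambda_t(a_t)\le2KU\Lambda$. By (8), replacing $\pi$ by the real run of $\pi_k$ increases the expectation of this sum by at most $14K\eta U$. By (6) and (7), passing to the simulated run adds at most $2K\eta U$. Finally, $\lambda_t(a)\le\bar\ell_t(a,Z)$, and the expected shifted loss of $\pi$ is at most $(1+\epsilon)R$. ∎

It remains to turn a reduction in rescaled loss into progress. Put $\gamma=1/L<1/2$ and

$$\psi_t=r_t^{1-\gamma}\prod_{a=1}^Kr_t(a)^{\gamma/K}.$$

Since $2/H\le r_t\le r_t(a)\le2$ and $H^\gamma<3$, we have

$$r_t\le\psi_t\le\min\{3r_t,2\},\qquad\text{and more precisely}\qquad \psi_t\le\exp(1)\,r_t.\tag{9}$$

Let $r_t'(a)$, $r_t'$ and $\psi'_t$ be the corresponding quantities under the record $\mathcal F_t^n$ at the end of the round. Define

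$$u_a=r'_t(a)/r_t(a),\qquad D_t=1-\mathbb E[\min_au_a\mid\mathcal G_t].$$

Each $u_a$ has conditional mean one, so $D_t\in[0,1]$.

**Lemma 5.** $\mathbb E[\psi_t'\mid\mathcal G_t]\le\psi_t\big(1-D_t^2/(4KL)\big)$.

*Proof:* All expectations are conditional on $\mathcal G_t$. Let $b$ be a classifier with $r_t(b)=r_t$. Then $r_t'\le r_tu_b$, and the weighted inequality of arithmetic and geometric means gives

$$\frac{\psi'_t}{\psi_t}\le u_b^{1-2\gamma}\prod_a\big(\sqrt{u_bu_a}\big)^{2\gamma/K}\le(1-2\gamma)u_b+\frac{2\gamma}K\sum_a\sqrt{u_bu_a}.$$

The right side has expectation $1-\gamma S/K$, where $S=\sum_a\mathbb E(\sqrt{u_b}-\sqrt{u_a})^2$. Moreover,

$$D_t=\mathbb E[u_b-\min_au_a]\le\mathbb E\big[2\sqrt{u_b}\,(\sqrt{u_b}-\min_a\sqrt{u_a})\big]\le2\sqrt S$$

by Cauchy–Schwarz. Combining the two bounds proves the lemma. ∎

*Proof of Theorem 1:* After $j$ rounds, let $R_j=\sum_t\mathbb Er_t$ and $\Psi_j=\sum_t\mathbb E\psi_t$, and let $U_j=2T(1-\beta)^j$. Records only grow, so $R_j$ is nonincreasing. By Lemma 5, so is $\Psi_j$. We prove by induction that

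$$\Psi_j\le U_j\qquad\text{or}\qquad R_j\le(1+2\epsilon)R.\tag{10}$$

For $j=0$ this follows from (9). Suppose (10) holds and another round is run, so that $U_j\ge R$. In either case of (10) we have $R_j\le2U_j$. Hence this round has $\mathbb E\Lambda=R_j/(2U_j)\le1$, and Lemmas 2 and 4 apply.

If $R_j\le(1+2\epsilon)R$ or $\Psi_j\le U_{j+1}$, then (10) for $j+1$ follows by monotonicity. Otherwise

$$R_j>(1+2\epsilon)R\qquad\text{and}\qquad U_j/2\le U_{j+1}<\Psi_j\le U_j .$$

The first inequality gives $R_j-(1+\epsilon)R\ge\epsilon R_j/2$. The second, with (9), gives $R_j\ge U_j/6$.

Take the decisions of Lemma 4. Conditioning on $\mathcal F_t^n$ and the seeds shows that

$$\mathbb E\lambda_t(\tilde a_t)\ge\mathbb E[r_t\min_au_a]=\mathbb E[r_t(1-D_t)].$$

Summing over $t$, we obtain

$$\sum_t\mathbb E[r_tD_t]\ge R_j-(1+\epsilon)R-16K\eta U_j\ge\frac{\epsilon R_j}2-96K\eta R_j\ge\frac{\epsilon R_j}4 .$$

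By Cauchy–Schwarz, $\sum_t\mathbb E[r_tD_t^2]\ge\epsilon^2R_j/16\ge\epsilon^2U_j/96$. Lemma 5 and $\psi_t\ge r_t$ now give

$$\Psi_{j+1}\le\Psi_j-\frac{\epsilon^2U_j}{384KL}\le(1-\beta)U_j=U_{j+1}.$$

This proves (10).

*Loss.* When the construction ends, $U_j<R$. Both cases of (10) then give $R_j\le(1+2\epsilon)R$. Removing the total shift $\epsilon R$ yields $\mathrm{Loss}(\sigma)\le(1+\epsilon)R$.

*Cost.* There are at most $1+L/\beta=O(KL^2/\epsilon^2)$ rounds, each with $n+1=O(KL/\epsilon)$ layers. We have $\alpha=O(KL^2/\epsilon)$ and $\kappa=O(K^3L^2/\epsilon^3)$. By Lemma 2, each layer spends $O(K^4L^5/\epsilon^4)B$ in expectation. The total is $O(K^6L^8/\epsilon^7)B$.

*Running time.* A layer runs the stack beneath it at most $TMm=N^{O(1)}$ times. It evaluates its stake, and does its remaining work, in polynomial time per run. There are $O(K^2L^3/\epsilon^3)$ layers, which gives the stated bound.

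In a deterministic model, use the exact values of $v_t$ and $w_t$ and break ties in a fixed order. By induction over the layers, every record and every stake is then a function of $Z$ alone. Thus $v_t(z)$ and $w_t(z)$ are simply the values of $V$ and $\Lambda$ at $z$. They are tabulated by running each successive layer once for each type, which takes polynomial time. The analysis applies with $\Delta_t=\Delta_t'=0$. ∎

## APPENDIX B: PROOF OF THEOREM 2

For $b$ equal to $T$ or to a power of two in $[1,T]$, let $\sigma_b$ be Algorithm 2 with $R=B=b$ and $\epsilon=1/2$. Since $\mathrm{OPT}_p\le T$, one of these values lies between $\max\{1,\mathrm{OPT}_p\}$ and twice that number. The model is finite, so a Bayes-optimal policy exists, and it satisfies the hypothesis of Theorem 1 for this $b$. Hence

$$\mathrm{Reg}_p(\sigma_b)=O(K^6\ln^8(2MT))\max\{1,\mathrm{OPT}_p\}.$$

Whether or not that hypothesis holds, every observation bought by $\sigma_b$ has price at most $2\kappa BH$. The realized loss plus spending of every candidate is therefore bounded by a common $G=N^{O(1)}$, which does not depend on $p$.

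Let $I$ be the number of candidates. Simulate each one $\lceil(2IG)^2\rceil$ times, and let $\sigma$ be the candidate with the smallest average. The expected maximum estimation error is at most $1/2$. Thus the expected regret of $\sigma$ exceeds that of the best candidate by at most one. This proves the first bound, with some factor $\Gamma_0$.

For the second bound, we use the following guarantee for exponential weights [18, Theorem 2.2]. For any gain vectors $g_1,\dots,g_S\in[0,G]^M$, it produces distributions $p_i$, each depending only on earlier vectors, such that

$$\max_z\sum_{i=1}^Sg_i(z)\le\sum_{i=1}^S\sum_zp_i(z)g_i(z)+G\sqrt{(S/2)\ln M}.$$

In iteration $i$, construct $\sigma_i$ from the first part with prior $p_i$. Let $g_i(z)$ be its realized loss plus spending in one fresh simulation with $Z=z$. Since $\mathrm{OPT}_{p_i}\le\mathrm{OPT}_{\max}$,

$$\mathbb E\sum_zp_i(z)g_i(z)\le\Gamma_0\max\{1,\mathrm{OPT}_{\max}\}.$$

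Take $S=\lceil G^2\ln M\rceil$, and let $\sigma'$ be a uniformly random one of the $\sigma_i$. Taking expectations and dividing by $S$ shows that $\mathrm{Reg}_z(\sigma')\le\Gamma_0\max\{1,\mathrm{OPT}_{\max}\}+1$ for every $z$. Both constructions use polynomially many runs of Algorithm 2. ∎

## APPENDIX C: PROOF OF THEOREM 3

In all the constructions, the types are $0,1,\dots,M-1$. Type $0$ has probability $1/2$, and the other types are equally likely. Contexts do not depend on the type. Observations are offered only in slot 1, have price one, and ask whether $Z$ lies in a given set that excludes $0$.

For a policy, let $S$ be the set of observations it buys when every answer is negative. This set depends only on the policy's seed, and

$$\mathrm{Cost}\ge\mathbb E|S|/2.\tag{11}$$

1) Slot 1 has zero losses and offers the question "$Z=j$?" for every $j\ge1$. In model $j^*$ there follow $(M-1)^2$ slots in which classifier 2 is correct if $Z=j^*$ and classifier 1 is correct otherwise. A wrong choice has loss one. Buying question $j^*$ gives regret one.

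Now choose $j^*$ uniformly at random and do not reveal it before slot 2. If $j^*\notin S$, the policy cannot distinguish types $0$ and $j^*$. It then loses at least $1/(2(M-1))$ in each later slot. Its average regret is at least

$$\frac{\mathbb E|S|}2+\Big(1-\frac{\mathbb E|S|}{M-1}\Big)\frac{M-1}2=\frac{M-1}2 .$$

2) We use two hardness results. Both are proved by quasi-polynomial-time gap reductions, so under our assumption they apply to randomized quasi-polynomial-time algorithms.

- Set cover on $s$ elements cannot be approximated within $(1-\zeta)\ln s$, for any fixed $\zeta>0$ [19].
- In Min-Rep, the edges of a bipartite graph are grouped into superedges. One seeks a smallest vertex set that contains both endpoints of some edge in every superedge. Instances of size $s$ cannot be approximated within $2^{\log^{1-\zeta}s}$, for any fixed $\zeta>0$ [20].

For set cover, the nonzero types are the elements, and each set gives one question. There is a single decision between "$Z=0$" and "$Z\ne0$," with loss one for a wrong answer. Call $S$ feasible if it is a cover.

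For Min-Rep, the nonzero types are the vertices, and the questions are "$Z=v$?". Each superedge gives one slot. In that slot, each edge $\{u,v\}$ of the superedge is a classifier with loss $\mathbf 1\{Z\in\{u,v\}\}$. One further classifier has loss $\mathbf 1\{Z=0\}$. Classifiers are duplicated if necessary to give every slot the same number. Call $S$ feasible if it solves the Min-Rep instance.

In both cases, a feasible set of size $B$ gives zero loss at cost $B$. If $S$ is infeasible, then in some slot every classifier has loss one under a type that answers all of $S$ negatively. Given such a seed, the expected loss is at least $1/(2M)$.

Therefore a policy with loss at most $1/(8M)$ produces a feasible $S$ with probability at least $3/4$. If its cost is at most $\Gamma B$, then (11) and Markov's inequality give $|S|\le4\Gamma B$ with probability at least $1/2$. Both events occur with probability at least $1/4$. Trying every integer $B$ up to the number of questions, repeating the policy, and keeping the smallest feasible set yields a $4\Gamma$-approximation. In either stated case, this contradicts the corresponding hardness result. ∎
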